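# Reactive Rules for Arbitrarily Many Objects: Locality and Decidability for Projection-Free KELPS with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** KELPS is a logic-based language of reactive rules. Broda, Sadri and Butler mapped it to Answer Set Programming (ASP) for a given domain, horizon and stream of external events. They called for a way of deciding in advance whether the rules can be satisfied. This paper treats that question for all finite domains and all streams at once. It concerns function-free frameworks with difference constraints on time that have deadlines and are *projection-free*: no consequent, postcondition or justification of an action hides an object variable. Predicates may have any arity.

We prove that if on each finite domain some fully informed agent satisfies such a framework, then a single *local* policy does so on all of them, with the same foreknowledge. The policy decides each action from the events that mention no objects but its own arguments. For a finite horizon, the correct policies are the answer sets of one finite program, and their existence is 2NEXPTIME-complete. For an infinite horizon, the problem is decidable exactly for those schemas in which no rule or predicate can combine external events on incomparable sets of objects. In that case the least sufficient foreknowledge is computable. Dropping any one of the three conditions that define projection-freeness makes the problem undecidable at horizon three.

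## 1 Introduction

Reactive rules are written once and then run on data that their author has never seen. A rule about customers and items is meant to work for any number of customers and items, whatever the customers do. KELPS (Kowalski and Sadri 2016) gives such rules a logical reading: an agent must choose actions that make them true, subject to the preconditions of those actions.

Broda, Sadri and Butler (2021), cited below as BSB, mapped KELPS to ASP. They used the mapping to add proactive actions and *prospection*, which lets an agent take known future events into account. Each of their programs fixes the objects, the horizon and the external events. In their conclusion they observe that temporal constraints and preconditions make it hard to tell in advance whether the rules can be satisfied, and they call for an automatic method.

Such a method faces two obstacles. The agent must act before it knows the whole stream, so each domain gives a game. There are also infinitely many domains, and testing small ones is no remedy. Proposition 4.6 gives a framework with one rule and four constraints that can be satisfied on every domain of at most $10^{55000}$ objects, but not on every domain.

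We overcome both obstacles for projection-free frameworks with deadlines (Definition 3.2), in the function-free language of Section 2. Streams of external events are unrestricted throughout. The contributions are these.

- **Locality.** If every finite domain has a correct agent, then one local policy is correct on all domains and needs no more prospection (Theorem 4.3). The original agents may count objects, compare them and inspect the entire history. None of this helps them to guarantee the rules on all domains.
- **A mapping to ASP.** For a finite horizon, one finite program has as its answer sets exactly the policies that are correct on all domains and streams. Deciding whether there is one is 2NEXPTIME-complete (Theorem 4.5).
- **A dichotomy for infinite time.** We determine exactly which schemas of predicates and rules give a decidable problem (Theorem 5.2). In the decidable case, one can also decide whether finite prospection suffices. If it does, the least amount and a finite-state policy can be computed.
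- **The need for the hypotheses.** Each of the three forms of projection causes undecidability at horizon three. One of them is the KELPS requirement that actions be supported, when the support involves an object that the action does not mention. Without deadlines, locality fails (Section 6).

Related questions have been studied for first-order safety games (Seidl et al. 2020) and for synthesis over data words (Bérard et al. 2020). The decidable cases found there are monadic. Our main tool is structural Ramsey theory, which Barsukov et al. (2025) use for a static problem that corresponds to a single round of our games. The new step is to apply it repeatedly against an agent during play, so that the resulting policy never uses an event too early.

Section 2 gives background and Section 3 describes the mapping. Section 4 proves locality and its consequences for finite horizons. Section 5 treats infinite time, and Section 6 examines the hypotheses. Sections 7 and 8 discuss related and future work.

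## 2 Background

### 2.1 KELPS

We follow BSB, except that the objects are not fixed in advance.

#### 2.1.1 Vocabulary

There is a sort for time, and there are finitely many *value sorts* and *object sorts*. A value sort is an explicitly listed finite set of constants. An object sort has no constants. There are no function symbols.

*Fluent*, *external event* and *action* predicates have a timestamp as their last argument and no other time argument. External events and actions are both called events. *Auxiliary* predicates are equality and finite tables over value sorts.

*Temporal constraints* have the form $T\le T'+c$, where $c$ is an integer and each of $T,T'$ is a time variable or $0$. Strict inequalities, equations and timestamps such as $T+1$ are abbreviations. A *condition* is an event atom, a fluent literal, an auxiliary literal or a temporal constraint.

#### 2.1.2 Frameworks

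A framework $F$ has the following finite parts.

- *Reactive rules* $\forall\bar X\,[\mathit{antecedent}\to\bigvee_j\exists\bar Y_j\,\mathit{consequent}_j]$. The antecedent and the consequents are conjunctions of conditions, and no timestamp of a consequent precedes one of the antecedent. The empty disjunction is *false*. A universal variable need not occur in the antecedent.
- *Constraints* $\mathit{false}\leftarrow\mathit{body}$. The body consists of one or more event atoms with a common variable timestamp $T$, fluent literals at $T-1$, and auxiliary literals.
- *Postconditions* $\mathit{initiates}(e,p)$ and $\mathit{terminates}(e,p)$, and a set of *initial fluents*. Variables in these stand for all their instances.
- A *horizon* $n\in\{1,2,\dots\}\cup\{\infty\}$. Times range over the natural numbers up to $n$. A finite $n$ gives the $n$-distant frameworks of BSB.

Each action predicate is declared *reactive* or *free*. In the original KELPS all are reactive. Free actions are those that BSB allow to be proactive or preemptive.

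#### 2.1.3 Models and Reactivity

An *object set* is a finite sorted set with a linear order on each sort. Frameworks do not mention the order. A *domain* is an object set with no empty sort. *Embeddings* are injections that preserve sorts and orders, and *isomorphisms* are bijective embeddings.

The *scope* of a ground atom is the set of objects in it. The atom is *over* $S$ if its scope is contained in $S$, and *global* if its scope is empty.

A *stream* is an arbitrary sequence $\mathit{ext}_1,\mathit{ext}_2,\dots$ of sets of external events, up to the horizon. A *run* is a stream together with sets of actions $\mathit{acts}_1,\mathit{acts}_2,\dots$. Its state at time $0$ consists of the initial fluents. Its state at time $t$ is obtained from the previous state by deleting the fluents terminated by events at $t$, and then adding those initiated by them.

An action $a$ at time $t$ is *supported* if there is a ground instance of a rule and of one of its disjuncts such that:

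1. the disjunct contains $a$ with timestamp $t$;
2. its temporal constraints and auxiliary literals are true, as are its conditions with timestamps before $t$;
3. the antecedent is true and has all its timestamps before $t$.

This follows the predicate `supported` of BSB. A run is a *model* if it satisfies the rules and constraints, and every reactive action in it is supported.

### 2.2 Results Used

**Ramsey theory.** An ordered structure is a structure in a finite relational signature, together with a linear order. A copy of $A$ is an induced substructure isomorphic to $A$.

**Theorem 2.1** (Nešetřil and Rödl 1977; Abramson and Harrington 1978). *Let $A,B$ be finite ordered structures and $r\ge1$. There is a finite ordered structure $C$ such that, for every $r$-colouring of the copies of $A$ in $C$, some copy of $B$ has all its copies of $A$ of one colour.*

**Automata.** Languages of infinite words definable in monadic second-order logic are effectively $\omega$-regular, and their emptiness is decidable (Büchi 1962). A *safety language* is an $\omega$-regular language such that every word outside it has a prefix with no extension in it. By trimming and the subset construction, it has a computable deterministic automaton with a partial transition function, in which every infinite run accepts.

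**Hard problems** (see Börger et al. 1997). A tile system is a finite set of tiles with horizontal and vertical compatibility relations $H$ and $V$. Deciding whether it tiles $\mathbb N^2$ is $\Pi^0_1$-complete (Berger 1966). Deciding whether it tiles a square of side $2^{2^m}$ with a given corner tile, for $m$ in unary, is 2NEXPTIME-complete. Finite satisfiability of relational $\forall^*\exists^*$ sentences is undecidable.

## 3 Mapping Realisability to ASP

### 3.1 Realisability

**Definition 3.1.** Let $k\in\mathbb N\cup\{\infty\}$. An *agent with prospection $k$* on a domain $D$ maps streams over $D$ to action sequences over $D$, so that $\mathit{acts}_t$ depends only on the sets $\mathit{ext}_s$ with $s<t+k$. It is *correct* if all the resulting runs are models. A framework is *$k$-realisable* if every domain has a correct agent with prospection $k$.

With $k=0$ the agent knows only the past, and with $k=1$ it also sees concurrent events. The case $k=\infty$ is a priori satisfiability: every stream over every domain extends to a model. The agents for different domains need not be related in any way.

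**Definition 3.2.** A framework is *projection-free* if:

- **(P1)** no object variable is existentially quantified;
- **(P2)** in each postcondition, every object variable of the event occurs in the fluent;
- **(P3)** every reactive action atom in a consequent contains all the object variables of its rule.

It *has deadlines* if its horizon is finite, or if the temporal constraints of each disjunct imply a bound $T'\le T+c$ on each of its existential time variables $T'$, where $T$ is a universal time variable or $0$.

Arities, negated fluents, inequalities and joins are unrestricted. Antecedents may look arbitrarily far into the past.

For example, let vehicles and bridges be object sorts, and let direction be a value sort:

$$\begin{aligned}
&\mathit{arrive}(X,B,\mathit{Dir},T)\to\exists T'\,[\mathit{cross}(X,B,\mathit{Dir},T')\wedge T<T'\le T+2],\\
&\mathit{false}\leftarrow \mathit{cross}(X_1,B,\mathit{east},T)\wedge \mathit{cross}(X_2,B,\mathit{west},T).
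\end{aligned}$$

This framework is projection-free and has deadlines. It is $0$-realisable: let eastbound vehicles cross at even times and westbound vehicles at odd times.

The admissions rule of BSB also satisfies Definition 3.2. So do the rule and causal theory of the order-processing example of Kowalski and Sadri (2016, Figure 3). The bookstore of BSB does not, because an allocation to a customer changes a stock level and supports a restocking action, neither of which mentions the customer.

### 3.2 Local Policies

**Definition 3.3.** Fix $k$. The *view* of a ground action $a$ at time $t$ in a stream is the isomorphism class of $(a,t,\tau)$. Here $\tau$ is the part of the stream at times $s<t+k$, restricted to events over the scope of $a$. A *policy* is a set of views. On any domain, it determines the agent that executes $a$ at $t$ exactly when the view of $a$ at $t$ belongs to the set.

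Thus a policy decides on $\mathit{cross}(x,b,\mathit{east})$ from the time and the events that mention no object other than $x$ and $b$. It does not know how many other objects exist. Global events are part of every view.

Let $w\ge1$ bound the number of object arguments of each predicate, and the number of object variables of each rule and constraint. The *test domain* $W$ has $w$ objects of each sort.

### 3.3 The Mapping

For a finite horizon we define a program $PA(F,k)$. It contains one copy of a BSB-style encoding for each stream `S` over $W$. The copies are linked by a common choice of policy.

```
1. {policy(V)} :- view(V).
2. happens(S,A,T) :- sees(S,A,T,V), policy(V).
3. happens(S,E,T) :- external(S,E,T).
4. holds(S,P,0) :- stream(S), initially(P).
5. holds(S,P,T) :- initiates(E,P), happens(S,E,T).
6. holds(S,P,T) :- holds(S,P,T-1), not broken(S,P,T), time(T).
7. broken(S,P,T) :- terminates(E,P), happens(S,E,T).
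8. :- ant(S,R), not cons(S,R).
9. :- happens(S,A,T), reactive(A), not supported(S,A,T).
```

Facts list the times, streams and views, and the ground postconditions, initial fluents and reactive actions. The fact `sees(S,A,T,V)` says that `V` is the view of `A` at `T` in `S`.

The identifier `R` ranges over rules with values for their universal variables. Ground rules derive `ant(S,R)` from the antecedent and `cons(S,R)` from each instance of each disjunct. Further ground rules derive `supported(S,A,T)` from each possible support in Section 2.1.3. The constraints of $F$ are copied for each stream. Temporal constraints and auxiliary literals are evaluated during grounding.

## 4 Formal Results

In this section all frameworks are projection-free and have deadlines.

Being a model is a conjunction of *requirements* of three kinds:

- a rule, with values for all its universal variables;
- a ground instance of a constraint;
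- for a ground reactive action $a$ and a time $t$, the statement that $a$ is supported at $t$ if it occurs then.

The *scope* of a requirement is the set of objects it mentions. It has at most $w$ elements.

Each requirement also has a *due time*. For the last two kinds this is the timestamp of the event. For a rule it is $n$ if $n$ is finite. Otherwise it is the largest of $0$ and the values of the universal time variables, plus a fixed nonnegative bound on the deadline constants.

Let $h:S\to D$ be an embedding and $\rho$ a run over $D$. We write $h^*\rho$ for the run over $S$ in which an event $e$ occurs exactly when $h(e)$ occurs in $\rho$.

**Lemma 4.1.** *A requirement over $S$ holds in $h^*\rho$ if and only if its image under $h$ holds in $\rho$. Its truth depends only on the events up to its due time.*

*Proof.* By (P2), an event that initiates or terminates a fluent is over the scope of that fluent. So, by induction on time, $p$ holds in $h^*\rho$ exactly when $h(p)$ holds in $\rho$. Auxiliary literals are preserved because $h$ is injective. This gives the first claim for constraints.

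It also gives the claim for rules, since by (P1) their remaining quantifiers range over values and times. It gives the claim for support, since by (P3) a supporting instance mentions only objects of the supported action.

The second claim follows from the choice of due times, because each state depends only on the events up to its own time. ∎

**Theorem 4.2 (Soundness).** *A policy that is correct on $W$ is correct on every domain.*

*Proof.* Take a stream over a domain $D$ and a requirement with scope $S$. Embed $S$ in $W$, and form a stream over $W$ by copying the external events over $S$ along this embedding. An action over $S$ and its image have the same views. The policy's two runs therefore have isomorphic restrictions to $S$ and to its image. The image of the requirement holds on $W$. By two applications of Lemma 4.1, the requirement holds on $D$. ∎

**Theorem 4.3 (Locality).** *Let $F$ be projection-free with deadlines, and let $k\in\mathbb N\cup\{\infty\}$. The following are equivalent.*

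1. *$F$ is $k$-realisable.*
2. *Some policy with prospection $k$ is correct on $W$.*
3. *Some policy with prospection $k$ is correct on every domain.*

We first fix some notation. The *pattern* of an unstamped ground atom is its isomorphism class. There are finitely many patterns. Since object sets are ordered, an atom is determined by its pattern and its scope.

Let $g$ be a finite sequence of sets of global external events. A *$g$-history* is an object set, together with a sequence of sets of external events over it whose global part is $g$. Every subset of a $g$-history induces a $g$-history.

Theorem 4.2 shows that (2) implies (3), and (3) clearly implies (1). The proof that (1) implies (2) has five steps.

- **Step 1** adapts Theorem 2.1 to histories.
- **Step 2** chooses a large domain, working backwards from a time bound $m$.
- **Step 3** plays against a correct agent on that domain. After each round it keeps only a subset on which the agent has behaved locally, but which still contains every small history.
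- **Step 4** reads off a policy that is correct up to time $m$.
- **Step 5** removes the time bound.

*Proof.*

**Step 1.**

**Lemma 4.4.** *For every $g$-history $B$ and finite set of colours there is a $g$-history $C$ with the following property. For every colouring of the subsets of $C$, there is a copy of $B$ in which subsets that induce isomorphic histories have the same colour.*

*Proof.* Encode a $g$-history as an ordered structure. Use a unary relation for each sort, and a relation for each choice of time, non-global external predicate and value arguments. Order the sorts one after another.

Let $A_1,\dots,A_p$ be the nonempty substructures of $B$. Put $C_0=B$, and obtain $C_i$ from Theorem 2.1 applied to $A_i$ and $C_{i-1}$. Given a colouring of the subsets of $C_p$, pass successively to copies of $C_{p-1},\dots,C_0$ on which the copies of $A_p,\dots,A_1$, respectively, are monochromatic. So $C_p$ has the required property.

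The structure $C_p$ need not encode a history. Delete the elements and tuples that lie in no copy of $B$. What remains is well sorted. Reorder it by sort, keeping the order within each sort. Every copy of $B$ remains a copy under the same embedding, so the property is retained. ∎

**Step 2.** Assume (1) and fix a finite $m$ with $1\le m\le n$. The colours will be the sets of pairs $(t,\pi)$, where $1\le t\le m$ and $\pi$ is an action pattern.

Put $N_m=|W|$. For $j=m,m-1,\dots,0$ and each $g$ of length $j$, let $B_g$ be a $g$-history that contains a copy of every $g$-history with at most $N_j$ objects. A disjoint union of representatives will do. Let $C_g$ be given by Lemma 4.4 for $B_g$. If $j>0$, let $N_{j-1}$ be the largest size of these $C_g$. Every $N_j$ is at least $|W|$.

Let $D$ be the object set of $C_\varepsilon$, where $\varepsilon$ is the empty sequence. It contains a copy of $W$, so it is a domain. Let $\alpha$ be a correct agent on $D$ with prospection $k$.

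For $1\le t\le m$ put $r(t)=\min(m,t-1+k)$. Let $\sigma$ be a sequence of sets of external events over $D$, of length between $r(t)$ and $m$. Write $\alpha_t(\sigma)$ for the actions of $\alpha$ at time $t$ when $\sigma$ is followed by empty sets. By the definition of prospection, $\alpha_t(\sigma)$ depends only on the first $r(t)$ members of $\sigma$.

**Step 3.** For each $g$ of length $j\le m$, we construct a sequence $\sigma_g$ over $D$ with global part $g$, and a set $U_g\subseteq D$, such that:

- **(a)** if $g'$ is a prefix of $g$, then $\sigma_{g'}$ is a prefix of $\sigma_g$ and $U_g\subseteq U_{g'}$;
- **(b)** $\sigma_g$ induces a copy of $B_g$ on $U_g$;
- **(c)** if $r(t)=j$ and $a$ is over $U_g$, then whether $a\in\alpha_t(\sigma_g)$ depends only on the isomorphism class of $a$ together with the restriction of $\sigma_g$ to its scope.

The construction is by induction on $j$. We first obtain a copy of $C_g$. For $j=0$ this is $D$ itself.

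For $j>0$, let $g'$ be $g$ without its last member. Deleting the last set of events from $C_g$ leaves a $g'$-history with at most $N_{j-1}$ objects. By (b), this embeds in the history induced by $\sigma_{g'}$ on $U_{g'}$. Transport the last set of events of $C_g$ along this embedding, and append it to $\sigma_{g'}$. This defines $\sigma_g$, which induces a copy of $C_g$ inside $U_{g'}$.

Now colour each subset $S$ of this copy by

$$\{(t,\pi): r(t)=j\text{, and }\alpha_t(\sigma_g)\text{ contains an action with pattern }\pi\text{ and scope }S\}.$$

Let $U_g$ be the copy of $B_g$ supplied by Lemma 4.4. Then (a), (b) and (c) hold.

**Step 4.** Define a policy $f_m$ as follows. It executes nothing after time $m$. Given a view $(a,t,\tau)$ with $t\le m$, truncate $\tau$ to length $r(t)$, and let $g$ be its global part. By (b), the truncated history on the scope of $a$ has a copy in $U_g$. Put the view in $f_m$ if the corresponding copy of $a$ belongs to $\alpha_t(\sigma_g)$. By (c), the choice of copy does not matter.

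Consider any stream over $W$, and let $g$ be the global part of its first $m$ members. By (b), there is an embedding $h$ of this $g$-history into the one induced by $\sigma_g$ on $U_g$.

Let $t\le m$, and let $g'$ be the prefix of $g$ of length $r(t)$. By (a), $h$ also embeds the first $r(t)$ members of the stream into the history induced by $\sigma_{g'}$ on $U_{g'}$. Hence, for every action $a$ over $W$,

$$f_m\text{ executes }a\text{ at }t\iff h(a)\in\alpha_t(\sigma_{g'})\iff h(a)\in\alpha_t(\sigma_g).$$

Let $\rho$ be the run of $\alpha$ on $\sigma_g$ followed by empty sets. It is a model, and the run of $f_m$ agrees with $h^*\rho$ up to time $m$. By Lemma 4.1, $f_m$ meets every requirement over $W$ that is due by $m$, on every stream.

**Step 5.** If $n$ is finite, take $m=n$. Otherwise, regard policies as points of the compact product space $\{0,1\}^{\mathit{Views}}$. Let $Z_m$ be the set of policies that, on every stream over $W$, meet all requirements due by $m$.

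For a fixed stream and requirement, success depends on finitely many coordinates of the policy. So $Z_m$ is closed. The sets $Z_m$ decrease, and they are nonempty by Step 4. Their intersection is therefore nonempty, and any policy in it is correct on $W$. ∎

The proof uses nothing about KELPS beyond Lemma 4.1 and the bound on scopes. So the theorem also holds for specifications $\forall\bar X\,\varphi$, where $\varphi$ is a quantifier-free safety formula of linear temporal logic over relations chosen by the two players. There a requirement says that a given tuple has produced no bad prefix by a given time.

**Theorem 4.5 (Finite horizons).** *Let $F$ be projection-free with a finite horizon. The answer sets of $PA(F,k)$ correspond bijectively to the policies with prospection $k$ that are correct on every domain. In particular, $F$ is $k$-realisable if and only if $PA(F,k)$ has an answer set.*

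*For each $k\in\mathbb N\cup\{\infty\}$ this problem is 2NEXPTIME-complete, with numbers written in binary. Hardness holds at horizon two.*

*Proof.* Apart from the choice rule and the constraints, the program is locally stratified. By the splitting theorem (Lifschitz and Turner 1994), each choice of `policy` atoms has exactly one extension to an answer set of the program without constraints. By induction on time, this extension describes the policy's run on every stream over $W$. The constraints hold exactly when all these runs are models. Theorems 4.2 and 4.3 give the first two claims.

There are exponentially many timestamped atoms and rule instances over $W$, and doubly exponentially many streams and views. So the ground program can be built in doubly exponential time. Guessing and checking an answer set gives the upper bound.

For hardness, take a tile system, a corner tile $c_0$ and a number $m$. Use one object sort, no initial fluents, and only reactive actions. Let $J$ range over $\{1,2\}$, and let $\bar P$ be a tuple of $m$ variables over $\{0,1\}$. The external event $\mathit{set}(X,J,\bar P)$ initiates $\mathit{raw}(X,J,\bar P)$. The action $\mathit{copy}(X,J,\bar P)$ initiates $\mathit{bit}(X,J,\bar P)$. Include the rules

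$$\mathit{raw}(X,J,\bar P,1)\to\mathit{copy}(X,J,\bar P,2),\qquad \mathit{true}\to\textstyle\bigvee_c\mathit{tile}_c(X,2),$$

with all variables universal. The first rule and the need for support make $\mathit{bit}$ at time 2 record exactly the events $\mathit{set}$ at time 1. These spell out, for each object, an address consisting of two numbers of $2^m$ bits. Add

$$\begin{aligned}
\mathit{tile}_c(X,2)\wedge\mathit{tile}_d(Y,2)&\to\mathit{NotRight}(X,Y)&&\text{for }(c,d)\notin H,\\
\mathit{tile}_c(X,2)\wedge\mathit{tile}_d(Y,2)&\to\mathit{NotAbove}(X,Y)&&\text{for }(c,d)\notin V,\\
\mathit{tile}_c(X,2)&\to\exists J,\bar P\ \mathit{bit}(X,J,\bar P,2)&&\text{for }c\ne c_0.
\end{aligned}$$

The first two consequents say that the address of $Y$ is not the right neighbour, respectively the upper neighbour, of the address of $X$. To express them, note that $u\ne v$ when some bit differs. Also, $v\ne u+1$ exactly when one of the following holds:

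- $u_0=v_0$;
- for some $p$, the equivalence $u_{p+1}\ne v_{p+1}\Leftrightarrow(u_p=1\wedge v_p=0)$ fails;
- the top bit of $u$ is $1$ and the top bit of $v$ is $0$.

The pairs $(p,p+1)$ are the instances of $m$ templates $(\bar Q01\cdots1,\ \bar Q10\cdots0)$. So each consequent is a disjunction of $O(m)$ conjunctions of $\mathit{bit}$ literals at time 2, with existential value variables. The framework is projection-free and has polynomial size.

A tiling gives a correct agent with prospection $0$: copy the bits, and play the tile at each object's address.

Conversely, suppose that the framework is $k$-realisable, and take a correct policy. For each address, choose a tile that the policy plays on an object whose only events spell that address at time 1. Events on other objects do not change the views of this object. Applying the rules to two objects with adjacent addresses, and to an object at the origin, shows that the chosen tiles form a tiling with corner $c_0$. ∎

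It is essential that $PA(F,k)$ searches for a policy. Searching for an arbitrary agent on a domain of moderate size can give the wrong answer. The next example uses shift graphs (Erdős and Hajnal 1968) and colour reduction in the style of Cole and Vishkin (1986). Put $c_1=4$ and $c_{i+1}=\binom{c_i}{\lfloor c_i/2\rfloor}$, so that $c_4=184756$ and $c_5>10^{55000}$.

**Proposition 4.6.** *For each $r\ge2$ there is a projection-free framework of horizon one, with size polynomial in $r$ and no external events, that has a model on every domain of at most $c_r$ objects but is not $k$-realisable for any $k$.*

*Proof.* Take the following rule, and the following constraint for each $c\in\{1,2,3,4\}$:

$$X_1\ne X_2\wedge\dots\wedge X_{r-1}\ne X_r\to\textstyle\bigvee_{c=1}^4\mathit{col}_c(X_1,\dots,X_r,1),$$
$$\mathit{false}\leftarrow\mathit{col}_c(X_1,\dots,X_r,T)\wedge\mathit{col}_c(X_2,\dots,X_{r+1},T).$$

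A policy treats all increasing tuples alike, so it fails on $r+1$ objects. By Theorem 4.3, the framework is not $k$-realisable.

Now consider only tuples whose consecutive entries differ. Call a colouring of $i$-tuples *proper* if the prefix and suffix of length $i$ of every $(i+1)$-tuple have different colours. On at most $c_r$ objects, the $1$-tuples have a proper colouring with $c_r$ colours.

Suppose that the $i$-tuples have a proper colouring with $c_{j+1}$ colours. Identify these colours with the $\lfloor c_j/2\rfloor$-element subsets of $\{1,\dots,c_j\}$. Colour each $(i+1)$-tuple by an element that belongs to the colour of its suffix but not to that of its prefix. This is proper: of two overlapping tuples, the first receives an element of the colour of their overlap, and the second does not.

After $r-1$ steps, the $r$-tuples have a proper colouring with four colours. This gives a model. ∎

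## 5 Realisability Beyond a Finite Horizon

Theorem 4.3 turns a problem about one fully informed agent into a problem about many partly informed ones. Over infinite time, decidability depends on how their information overlaps.

The *profile* of a predicate, tuple or object set is the multiset of the sorts of its object arguments or members. The profile of a rule is that of its set of object variables.

**Definition 5.1.** A *schema* is a pair $(E,M)$ of finite sets of profiles, with $E\subseteq M$ and $M$ nonempty. A framework *conforms* to it if each external event predicate has its profile in $E$, and the profile of each predicate and each reactive rule is contained in a member of $M$. The constraints are unrestricted.

The schema is *forked* if, over some set of distinct variables whose profile is in $M$, there are two tuples with profiles in $E$, each containing a variable that the other lacks. The tuples may repeat variables.

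For example, let $M$ consist of $\{\mathit{Cust},\mathit{Item}\}$ and its subsets. With external events on customer–item pairs and on items, the schema is unforked, although states contain arbitrary bipartite graphs and constraints may join any number of atoms. Adding external events on customers alone creates a fork.

**Theorem 5.2 (Dichotomy).** *Fix a schema, and consider the projection-free frameworks with deadlines and infinite horizon that conform to it.*

1. *If the schema is unforked, then $k$-realisability is decidable, for any given $k\in\mathbb N\cup\{\infty\}$. It is also decidable whether some finite $k$ suffices. If so, the least such $k$ can be computed, together with a correct policy implemented by finite transducers.*
2. *If the schema is forked, then $k$-realisability is $\Pi^0_1$-complete for each $k\in\mathbb N\cup\{\infty\}$. It is also undecidable whether some finite $k$ suffices.*

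Section 5.1 proves part 2. Sections 5.2 and 5.3 prove part 1.

### 5.1 Forked Schemas

By Steps 4 and 5 above, $F$ is $k$-realisable exactly when, for every $m$, some policy that uses only times and events up to $m$ meets the requirements over $W$ due by $m$. For each $m$ this is a finite check. So the problem is in $\Pi^0_1$.

For hardness, let the tuples $\bar X,\bar Y$ witness the fork, and take a tile system. Use distinct external predicates $e,e'$, with $e(\bar X)$ initiating $\mathit{on}(\bar X)$ and $e'(\bar Y)$ initiating $\mathit{on}'(\bar Y)$. Nothing holds initially and nothing is terminated. Write $\mathit{start}(\bar X,S)$ for $\neg\mathit{on}(\bar X,S)\wedge\mathit{on}(\bar X,S+1)$, and define $\mathit{start}'$ similarly. For each tile $c$ there are reactive actions $a_c$ and $b_c$. The rules are:

$$\begin{aligned}
&\text{(F1)}&&\mathit{on}(\bar X,T)\to\textstyle\bigvee_c a_c(\bar X,T+1),\qquad \mathit{on}'(\bar Y,T)\to\bigvee_c b_c(\bar Y,T+1);\\
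&\text{(F2)}&&a_c(\bar X,T)\wedge a_d(\bar X,T+1)\to\mathit{false},\quad (c,d)\notin H;\\
&\text{(F3)}&&\mathit{start}(\bar X,S)\wedge\mathit{start}'(\bar Y,S)\wedge a_c(\bar X,T)\wedge b_d(\bar Y,T)\to\mathit{false},\quad c\ne d;\\
&\text{(F4)}&&\mathit{start}(\bar X,S)\wedge\mathit{start}'(\bar Y,S+1)\wedge a_c(\bar X,T)\wedge b_d(\bar Y,T+1)\to\mathit{false},\quad (c,d)\notin V.
\end{aligned}$$

This framework conforms to the schema, is projection-free and has deadlines.

Suppose that $\theta$ tiles $\mathbb N^2$. If the first occurrence of $e(\bar x)$, for an instance $\bar x$ of $\bar X$, is at time $s+1$, execute $a_{\theta(i,s)}(\bar x)$ at time $s+2+i$ for every $i\ge0$. Do the same for $e'$ and $b$. These actions are supported by (F1), and all the rules hold. So the framework is $0$-realisable, and hence $k$-realisable for every $k$.

Conversely, suppose that it is $k$-realisable for some $k$, and take a correct policy. Assign distinct objects to the variables, obtaining tuples $\bar x,\bar y$. Consider the streams with just two events: $e(\bar x)$ at time $s+1$ and $e'(\bar y)$ at time $s'+1$.

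Neither scope contains the other. So the actions on $\bar x$ do not depend on $s'$, and those on $\bar y$ do not depend on $s$. By (F1), we can choose a tile $\theta(i,s)$ played by an $a$-action on $\bar x$ at time $s+2+i$. Likewise, we can choose a tile $\theta'(i,s')$ played by a $b$-action on $\bar y$ at time $s'+2+i$.

Rule (F2) gives horizontal compatibility of $\theta$. Rule (F3), with $s'=s$, gives $\theta=\theta'$. Rule (F4), with $s'=s+1$, then gives vertical compatibility. So $\theta$ tiles $\mathbb N^2$, which proves part 2. ∎

### 5.2 Mapping Unforked Schemas to Trees

**Definition 5.3.** A *tree problem* consists of a finite rooted tree whose vertices are called *keys*. Write $J\le K$ if $J$ is $K$ or an ancestor of $K$. Each key $K$ has nonempty finite input and output alphabets $I_K$ and $O_K$, and a safety language $\mathcal L_K$ over $\prod_{J\le K}(I_J\times O_J)$.

Consider a family of functions $f_K:\prod_{J\le K}I_J^\omega\to O_K^\omega$. Input words for the keys $J\le K$, together with the resulting outputs, form a *path word* at $K$. The family is a *solution* if every path word at every $K$ belongs to $\mathcal L_K$. It has *prospection $k$* if outputs at time $t$ depend only on inputs before time $t+k$.

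**Lemma 5.4.** *From a framework $F$ as in Theorem 5.2(1), one can compute a tree problem with the following property. For every $k\in\mathbb N\cup\{\infty\}$, it has a solution with prospection $k$ if and only if $F$ is $k$-realisable. Deleting a component from the outputs of a solution gives a correct policy.*

*Proof.*

**Step 1: the tree.** No profile in $E$ repeats a sort. Otherwise we could fill all its positions of that sort with one variable, and then with another, and obtain a fork.

The keys are the members of $E\cup\{\emptyset\}$. A *node* is an object set whose profile is a key. Every external event has a node as its scope.

Call an object set *small* if its profile is contained in a member of $M$. Nodes are small, and so are the scopes of atoms and of rule instances. Since there is no fork, the nodes inside a small set $S$ form a chain. Let $\nu(S)$ be the largest. Its key depends only on the profile of $S$. In particular, the nodes of any domain form a tree under inclusion, and so do the keys.

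Let $I_K$ consist of the sets of patterns of external events of profile $K$. A stream is then an arbitrary assignment of a word in $I_K^\omega$ to each node of key $K$, for every $K$. Different nodes receive their words independently.

For now, let $O_K$ consist of the sets of patterns of actions whose scope $S$ has $\nu(S)$ of key $K$. The view of such an action amounts to its pattern, the time, and the visible inputs on the path to $\nu(S)$. Policies with prospection $k$ are therefore the same as families $(f_K)$ with prospection $k$.

**Step 2: rules and support.** Under a policy, the run restricted to a small set $S$ is obtained letter by letter from the path word at $\nu(S)$. The translation depends only on the profile of $S$.

The statement that all rule and support requirements over $S$ hold is definable in monadic second-order logic on this word. Indeed, there are finitely many unstamped ground atoms over $S$, the states obey a definable recurrence, and temporal constraints are definable from the order. By Lemma 4.1, every failure is witnessed by a finite prefix. So the statement defines a safety language.

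Let $\mathcal R_K$ be the intersection of these languages over the finitely many small profiles for which $\nu(S)$ has key $K$.

**Step 3: constraints.** A constraint may involve many branches of the tree, but only one transition. The *snapshot* of a node $u$ at time $t$ is the set of patterns of the events at $t$ and the fluents at $t-1$ whose scope $S$ has $\nu(S)=u$. By Step 2, atoms with the same pattern and the same node have the same truth value, and a finite transducer computes the snapshot from the path word. Whether the constraints hold on $W$ at time $t$ is determined by the snapshots of the nodes of $W$.

Let $\mathit{Snap}_K$ be the set of all sets of event and fluent patterns belonging to key $K$ in this way. Working up from the leaves, define finite sets of *reports*

$$R_K=\mathit{Snap}_K\times\prod_{L\text{ a child of }K}\mathcal P(R_L).$$

An *unfolding* of a root report assigns that report to the root of the node tree of $W$. To each other node, of key $L$, it assigns a member of the $L$-component of the report of its parent. A root report is *legal* if, in all its unfoldings, the snapshots satisfy the constraints. Legality is decidable.

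Replace $O_K$ by $O_K\times R_K$. The report for time $t$ is output at time $t+1$, and the report component at time 1 is ignored. The safety language $\mathcal L_K$ requires that:

- **(i)** the word without its reports belongs to $\mathcal R_K$;
- **(ii)** the first component of each report at $K$ is the actual snapshot;
- **(iii)** each report at $K$ belongs to the $K$-component of the parent's report for the same time, or is legal if $K$ is the root.

**Step 4: correctness.** Given a solution, delete the reports to obtain a policy. By (i), it meets the rule and support requirements. On any stream over $W$, the reports for a given time form an unfolding of a legal report, by (iii). By (ii), the constraints hold. So the policy is correct on $W$, and hence on every domain.

Conversely, let $F$ be $k$-realisable, and take a policy that is correct on every domain. Then (i) holds, because any inputs on a path are realised by some stream.

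For inputs $x$ on the path to $K$, define a report $\rho_K(x,t)$ by recursion from the leaves. Its first component is the snapshot at time $t$, and its $L$-component is

$$\{\rho_L((x,y),t):y\in I_L^\omega\}.$$

By induction, $\rho_K(x,t)$ depends only on the inputs in $x$ up to time $t+k$. It may therefore be output at time $t+1$. Condition (ii) and the membership conditions in (iii) hold by construction.

It remains to check legality. Take an unfolding of a root report $\rho_\emptyset(x,t)$. Give the input $x$ to the root, and proceed down the node tree of $W$. The report assigned to each node is $\rho_L((x',y),t)$ for some $y$, where $x'$ consists of the inputs already given to its ancestors. Give $y$ to that node.

This defines a stream over $W$ whose snapshots at time $t$ are those of the unfolding. The policy is correct, so they satisfy the constraints. ∎

### 5.3 Solving Tree Problems

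We eliminate the best informed component first, as in synthesis for pipelines (Pnueli and Rosner 1990; Kupferman and Vardi 2001). For unknown prospection, we combine this with the summaries of blocks used in delay games (Holtmann et al. 2012; Klein and Zimmermann 2016).

**Lemma 5.5.** *It is decidable whether a tree problem has a solution with a given prospection $k\in\mathbb N\cup\{\infty\}$, and whether it has one with some finite prospection. If $k$ is finite and a solution exists, a solution by finite transducers can be computed.*

*Proof.* Add a new root with a one-letter input alphabet, a binary output alphabet and no restriction on its words. We remove leaves until only this root remains.

Let $L$ be a leaf with parent $K$. Write $x$ for the inputs on the path to $K$, and $c$ for the resulting path word at $K$. Write $y$ and $o$ for the input and output at $L$. Note that $c$ does not depend on $y$. Let $(Q,q_0,\delta)$ be a deterministic safety automaton for $\mathcal L_L$.

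Each elimination adds a condition to $\mathcal L_K$. It may also add a component to the output of $K$, which the existing languages ignore.

**Case 1: $k=\infty$.** Add the condition $\forall y\,\exists o\ (c,y,o)\in\mathcal L_L$. It is $\omega$-regular, which is all that this case needs. It holds for all path words $c$ exactly when a suitable $f_L$ exists. When only the root remains, test its language for emptiness.

**Case 2: a given finite $k$.** Delay all outputs by $k$ steps, and let the automata buffer the last $k$ inputs. This reduces the problem to $k=0$.

Let $K$ output, at each time $t$, a set $P_t\subseteq Q\times O_L$. Add the following safety conditions:

- $P_1$ contains a pair with first component $q_0$;
- for all $(q,b)\in P_t$ and $i\in I_L$, the state $\delta(q,(c_t,i,b))$ is defined and is the first component of a pair in $P_{t+1}$.

Given a solution of the old problem, let $P_t$ consist of the pairs $(q_{t-1},o_t)$ that arise as $y$ varies, where $q_{t-1}$ is the state after $t-1$ letters. This set depends only on the part of $x$ before time $t$. Changing $y_t$ does not change $(q_{t-1},o_t)$, so both conditions hold.

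Conversely, given a solution of the new problem, let $L$ track its state $q$ and output at time $t$ some $b$ with $(q,b)\in P_t$. It can compute $P_t$, because it sees $x$. The two conditions ensure that such a $b$ always exists and that the automaton never blocks.

When only the root remains, test for emptiness and choose an ultimately periodic word. Reversing the eliminations then gives finite transducers.

**Case 3: some finite $k$.** Cut words into blocks of length $\ell$, and write $c^j$ and $y^j$ for the $j$th blocks. An *$(\ell,r)$-solution* is a solution in which:

- the binary output of the new root is the clock $(0^{\ell-1}1)^\omega$;
- output block $j$ of each key depends only on the input blocks up to $j+r$.

A solution with prospection $k$ gives an $(\ell,1)$-solution whenever $\ell\ge k$. An $(\ell,r)$-solution has prospection $(r+1)\ell$.

For finite words $u,v$ of equal length, let $\gamma(u,v)$ be the set of pairs $(q,q')$ such that some word $(u,v,z)$ leads the automaton from $q$ to $q'$. Put

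$$\Gamma(u)=\{\gamma(u,v):v\in I_L^{|u|}\}.$$

Concatenation of words corresponds to composition of these relations. So a finite automaton can compute $\Gamma(u)$ while reading $u$.

Let $K$ output, at the end of block $j$, a set $P_j\subseteq Q\times\mathcal P(Q\times Q)$. Add the conditions:

- **(B1)** $\{q_0\}\times\Gamma(c^1)\subseteq P_1$;
- **(B2)** for all $(q,\gamma)\in P_j$ and $\gamma'\in\Gamma(c^{j+1})$, there is $q'$ with $(q,q')\in\gamma$ and $(q',\gamma')\in P_{j+1}$.

The clock marks the ends of blocks, so these conditions define a safety language that does not depend on $\ell$.

*An $(\ell,1)$-solution of the old problem gives an $(\ell,1)$-solution of the new one.* Let $q_j$ now denote the state after $j$ blocks. Let $P_j$ consist of the pairs $(q_{j-1},\gamma(c^j,y^j))$ as $y$ varies. Such a pair depends only on the blocks of $x$ up to $j+1$ and the blocks of $y$ up to $j$. So $P_j$ is a permitted output, and (B1) holds.

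For (B2), take a word $y$ that realises $(q,\gamma)$, and replace its block $j+1$ by one that realises $\gamma'$. The pair $(q,\gamma)$ is unchanged, and the resulting state $q_j$ serves as $q'$.

*An $(\ell,r)$-solution of the new problem gives an $(\ell,r+1)$-solution of the old one.* Let $L$ maintain the invariant $(q_{j-1},\gamma(c^j,y^j))\in P_j$. It holds initially by (B1). Using $c^{j+1}$, $y^{j+1}$ and $P_{j+1}$, the key $L$ chooses $q_j$ by (B2). It then outputs a block $o^j$ that leads from $q_{j-1}$ to $q_j$. This uses only the input blocks up to $j+r+1$.

Consequently, some finite prospection suffices exactly when, for some $\ell$, the language of the final root contains a word with clock $(0^{\ell-1}1)^\omega$. Project its automaton onto the clock, obtaining a nondeterministic automaton with $s$ states. Acceptance depends only on the relation on states induced by $0^{\ell-1}$. These relations are the powers of one relation, so each of them occurs for some $\ell\le2^{s^2}$. It suffices to test those values of $\ell$. ∎

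Lemmas 5.4 and 5.5 prove part 1 of Theorem 5.2. Once some finite $k$ is known to suffice, the least one is found by trying $k=0,1,2,\dots$.

## 6 Relaxing the Restrictions

**Theorem 6.1.** *If any one of (P1), (P2) and (P3) is dropped, then $k$-realisability is undecidable for every $k\in\mathbb N\cup\{\infty\}$. This holds at horizon three, with all actions reactive.*

*Proof.* Let $\varphi=\forall\bar X\exists\bar Y\bigvee_j\psi_j$ be a relational sentence, where each $\psi_j$ is a conjunction of literals. For each relation of $\varphi$, introduce an initially false fluent, and an external event with the same arguments that initiates it. The state at time 1 is then an arbitrary finite structure. Add the constraints

$$\mathit{false}\leftarrow\mathit{pick}(\bar X,T)\wedge\psi_j(\bar X,\bar Y,T-1).$$

They permit $\mathit{pick}(\bar x,2)$ exactly when $\bar x$ is a counterexample to $\varphi$ in that structure.

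Without (P1), add the rule $\mathit{true}\to\exists\bar X\,\mathit{pick}(\bar X,2)$.

In the other two cases, use an initially false fluent $\mathit{ok}$, and add

$$\forall\bar X\,[\mathit{true}\to\mathit{pick}(\bar X,2)\vee\mathit{skip}(\bar X,2)],\qquad\mathit{true}\to\mathit{ok}(3).$$

Without (P2), let $\mathit{pick}(\bar X)$ initiate $\mathit{ok}$. Without (P3), let an action $\mathit{done}$ initiate $\mathit{ok}$, and add the rule $\mathit{pick}(\bar X,2)\to\mathit{done}(3)$. This rule is the only possible support for $\mathit{done}$.

In each case $\mathit{pick}$ can be supported only at time 2, and every model contains an occurrence of it. So a stream extends to a model only if its state at time 1 falsifies $\varphi$. Whenever it does, an agent with prospection $0$ obtains a model by picking a counterexample, together with the other actions that the rules demand.

Hence the framework is $k$-realisable exactly when $\varphi$ has no finite model. ∎

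Condition (P3) is vacuous when all actions are free. So, for finite horizons and under (P1) and (P2), realisability is decidable for the proactive semantics of BSB and undecidable for the reactive semantics. Support lets a framework test whether an object exists.

Deadlines are also needed for Theorem 4.3. Over an infinite horizon, take the rule $\forall X\,[\mathit{true}\to\exists T\,\mathit{serve}(X,T)]$, and forbid serving two distinct objects at once. On each finite domain, an agent can serve the objects in turn. A policy treats all objects alike, and so fails on two of them.

## 7 Discussion and Related Work

### 7.1 What a Local Policy Provides

The domain chosen in Step 2 of Theorem 4.3 is enormous, but it is used only in the proof. No algorithm constructs it. In the unforked case with finite prospection, the computed policy keeps a bounded amount of memory for each node and updates it destructively, in the manner of the KELPS operational semantics.

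Locality also gives a form of confidentiality at no cost in realisability. The decision on an action is independent of every external event that mentions another object.

A local policy guarantees the rules, but it need not be the preferred behaviour. In the order-processing example of Kowalski and Sadri, an item cannot be dispatched to two customers at once. Two customers may have identical histories, so a correct policy never dispatches and relies on the option of apologising. Our results concern hard guarantees against unrestricted streams. They say nothing about the preferences that BSB express by weak constraints.

### 7.2 Other Approaches

**Ramsey methods.** Naor and Stockmeyer (1995) use Ramsey's theorem to make algorithms that are already local independent of the numerical values of identifiers. Lemma 4.4 is a finite form of the standard construction of canonical functions (Bodirsky and Pinsker 2021).

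Barsukov et al. (2025) use canonical functions to reduce containment between certain existential second-order sentences to a finite recolouring problem. The case of Theorem 4.3 with a finite horizon and $k=\infty$ is essentially an instance of that method. It does not give the online case, because a recolouring of complete streams may use the future. Step 3 avoids this by choosing each set of events inside the subset on which the agent's earlier decisions are already local.

**First-order and parameterised synthesis.** Seidl et al. (2020) show that first-order safety games with acyclic control flow already have the power of second-order logic, and that first-order definable strategies need not exist. Their decision procedures for solving games concern monadic predicates. Bérard et al. (2020) and Grange and Lehaut (2024) study synthesis over data words, where each event concerns one process. We know of no earlier dichotomy in which both players choose relations of arbitrary arity over unbounded domains. The reports of Lemma 5.4 are a nested form of the abstraction of a population by its set of occupied states (see Bertrand et al. 2019).

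**Distributed synthesis and lookahead.** Incomparable information is the classical source of undecidability in distributed synthesis (Pnueli and Rosner 1990). The term *fork* is adapted from Finkbeiner and Schewe (2005). In that work, the architecture and its limits on information are given. Here the agent has full information, and Theorem 4.3 derives the architecture from the vocabulary.

Holtmann et al. (2012) and Klein and Zimmermann (2016) bound the lookahead needed in two-player games over a fixed finite alphabet. Theorem 5.2 decides whether one finite lookahead serves all domains.

## 8 Conclusion and Future Work

For projection-free KELPS frameworks with deadlines, the rules can be guaranteed on every finite domain exactly when one local policy guarantees them. For finite horizons, this answers the a priori satisfiability question of BSB, and its online version, with a single answer set program. For infinite time, it shows that the decidable schemas are exactly the unforked ones.

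Several questions remain open. Each elimination in Lemma 5.5 may enlarge the automata by a fixed number of exponentials, and we have not proved matching lower bounds. Theorem 6.1 rules out unrestricted projection, but restricted forms, such as the stock updates in the bookstore of BSB, may be manageable. Finally, a bound on the rate of external events would let an agent share a resource among competing objects. The proof of Theorem 4.3 needs many simultaneous events, so that setting calls for a different argument.
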